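# Sharp Bounds for Splitting the Lagrangean in an Outer Approximation Algorithm with Nonincreasing Steps

Claude

*Autonomous unpublished manuscript*

Fukushima's outer approximation algorithm keeps no old cuts. On a Lagrangean dual with $q\ge2$ multipliers, it can be given $m$ cuts per iteration by splitting the domain of the Lagrangean subproblem into $m$ convex pieces. We determine what this gains in the worst case when the splitting is fixed before the objective and the right hand side are known. With nonincreasing step sizes, the best possible error on normalized problems after $N\ge m^{6/q}$ iterations is $m^{-2/q}N^{-1/2}$, up to absolute constants. The pieces must overlap to attain it, since otherwise the best factor for large $N$ is $m^{-1/q}$, whatever the steps. With constant steps, or with one nonincreasing sequence serving all $N$, the best factor is $m^{-2/(q+1)}$.

---

THE CUTTING PLANE method of Kelley [1960] accumulates constraints. Fukushima [1983] showed that all old constraints may be discarded if a proximal term is added to the subproblem. He also noted that a single cut may lose useful information, and closed his Section 4 with a way to obtain more: write the domain $Y$ of a Lagrangean subproblem as a union of compact convex sets $Y_1,\dots,Y_m$, and take one cut from each. He did not say how the sets should be chosen or how much they can help.

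In this paper, we answer both questions for splittings that are independent of the objective and the right hand side. For $q\ge2$ multipliers, the best worst-case error after $N$ iterations is as follows, up to constants independent of $q$, $m$ and $N$.

| Convex pieces | Step sizes | Error |
|---|---|---|
| nonoverlapping | arbitrary | $m^{-1/q}N^{-1/2}$, for large $N$ |
| may overlap | constant, or one nonincreasing sequence for all $N$ | $m^{-2/(q+1)}N^{-1/2}$ |
| may overlap | nonincreasing, chosen for $N$ | $m^{-2/q}N^{-1/2}$, for $N\ge m^{6/q}$ |

For a single infinite sequence, the lower bound holds for infinitely many $N$. The worst case also ranges over the bound on the objective value that the algorithm is given. In our hard instances this bound is exact or nearly exact.

Rates of order about $N^{-1/2}$ are known for related methods that linearize one constraint per iteration (Singh and Necoara [2024], Hutchinson and Alizadeh [2025]). It is also known that such rates depend on the variation of the subgradients rather than on their size (Nesterov [2015]). That principle gives the upper bound in the first row, and the other two rows improve on it. Earlier analyses of multiple cuts concern sums of functions and cumulative methods (Birge and Louveaux [1988], Biel and Johansson [2019]). The polynomial lower bounds of Nemirovski and Yudin [1983] and Klein and Young [2015] cover general algorithms, but need the dimension to grow with the accuracy. Ours concern one algorithm and hold in every fixed dimension. We know of no earlier bounds for the choice of the sets $Y_i$.

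The factor $m^{-2/q}$ is also the worst-case error in approximating a *known* convex body in $R^{q+1}$ by a polytope with $m$ facets or vertices (Dudley [1974], Bronshtein and Ivanov [1975]). We borrow from those papers the device of placing a net on a surrounding sphere.

## 1. PROBLEM AND ASSUMPTIONS

Let $B$ be the Euclidean unit ball in $R^q$, where $q\ge2$. A *system* consists of a nonempty compact set $Y$ and a continuous map $f:Y\to B$. A *splitting* is a family of nonempty compact sets $Y_1,\dots,Y_m$, called *pieces*, whose union is $Y$.

Given a continuous function $f_0$ on $Y$ and a vector $b\in B$, put

$$\ell_y(u)=f_0(y)+u\cdot(f(y)-b),\qquad \theta(u)=\min_{y\in Y}\ell_y(u).$$

Thus $\theta$ is the dual function for minimizing $f_0$ subject to $f(y)=b$ or $f(y)\le b$. It is concave and 2-Lipschitz. With $x=(u,\sigma)$, we write the dual problem as

$$(P)\qquad \text{Maximize }\ \sigma\quad\text{subject to}\quad \sigma\le\min_{y\in Y_i}\ell_y(u),\ \ i=1,\dots,m,\qquad x\in X.$$

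Here $X=U\times[\sigma_-,\sigma_+]$, where $U$ is nonempty, compact and convex, and the interval contains $\theta(U)$. We assume that $X$ has diameter at most 3. All these normalizations can be arranged by scaling $(f,b)$ and $f_0$. The feasible set and the optimal value are

$$S=\{x\in X;\ \sigma\le\theta(u)\},\qquad \theta^*=\max_{u\in U}\theta(u).$$

An *instance* consists of $f_0$, $b$, $X$ and a starting point $x^1\in X$. The splitting may depend on the system but not on the instance. Without some such restriction, the solution could be built into the pieces.

Our upper bounds hold for every system. The lower bounds concern the *ball system* $Y=B$, $f(y)=y$, with convex $f_0$ and arbitrary convex pieces. A family of subsets of $B$ is *nonoverlapping* if no member meets the interior of another.

## 2. ALGORITHM AND SPLITTINGS

Let $c=(0,1)\in R^q\times R$, and let $t_1,t_2,\dots$ be positive step sizes. At $x^k=(u^k,\sigma_k)$, Fukushima's algorithm does the following.

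*Step 1.* For each $i$, choose $y_i^k$ minimizing $\ell_y(u^k)$ over $y\in Y_i$.

*Step 2.* Let $x^{k+1}$ be the point nearest to $x^k+t_kc$ in

$$T_k=\{x\in X;\ \sigma\le\ell_{y_i^k}(u),\ i=1,\dots,m\}.$$

We omit the stopping test, which is met only at optimal points. The error of a run is

$$G_N=\theta^*-\max_{k\le N+1}\theta(u^k).$$

For a given splitting and given steps, $E_N$ is the supremum of $G_N$ over all instances and all choices in Step 1.

Write $\Delta_k=x^{k+1}-x^k$. Since $S\subset T_k$, the projection inequality gives, for every $\bar x=(\bar u,\bar\sigma)\in S$,

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\|\Delta_k\|^2+2t_k(\sigma_{k+1}-\bar\sigma).\tag{1}$$

A cover of $B$ by compact convex sets $C_i$ *induces* the splitting $Y_i=f^{-1}(C_i)$, with empty sets dropped. These pieces are convex when $Y$ is convex and $f$ is affine. We call the cover *$\delta$-accurate in the direction* of a unit vector $n$ if every $\gamma\in B$ belongs to some $C_i$ such that

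$$n\cdot(\gamma'-\gamma)\le\delta,\qquad\forall\gamma'\in C_i.$$

The set $C_i$ may depend on $n$ and need not be small. This is why overlap helps.

**LEMMA 1.** *For any splitting, every $(u,\sigma)\in T_k$ satisfies*

$$\sigma\le\theta(u)+2\|u-u^k\|.\tag{2}$$

*If the splitting is induced by a cover that is $\delta$-accurate in the direction of $u-u^k$, then 2 may be replaced by $\delta$.*

*Proof.* Let $\ell_y(u)=\theta(u)$ and $y\in Y_i$. Since $\ell_{y_i^k}(u^k)\le\ell_y(u^k)$, we have

$$\sigma\le\ell_{y_i^k}(u)\le\theta(u)+(u-u^k)\cdot(f(y_i^k)-f(y)).$$

This proves (2). For the second claim, use the index $i$ that the definition supplies for $\gamma=f(y)$. ∎

An *$\eta$-net* of a set is a subset that comes within $\eta$ of each of its points. For $0<\eta\le1$, the sphere of radius 2 in $R^p$ has an $\eta$-net of size at most

$$2p(1+4/\eta)^{p-1}\le10^p\eta^{1-p}.\tag{3}$$

Indeed, the balls of radius $\eta/2$ about a maximal $\eta$-separated set pack into the shell with radii $2\pm\eta/2$. A similar volume comparison gives an $\eta$-net of size at most $(1+2/\eta)^q$ for any subset of $B$.

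**LEMMA 2.** *Let $M\subset R^q$ be a subspace of dimension $p\ge1$, and let $0<\delta\le1$. There is a cover of $B$ by at most $70^p\delta^{-(p+1)/2}$ compact convex sets that is $\delta$-accurate in every direction in $M$.*

*Proof.* Let $P$ be the orthogonal projection onto $M$, and put $\eta=\sqrt{\delta/2}$. Use the sets

$$C(z,r)=\{\gamma\in B;\ \|P\gamma-z\|\le r\},$$

where $z$ runs through an $\eta$-net of the sphere of radius 2 in $M$, and $r$ through the multiples of $\delta/2$ in $(0,7/2]$. The count follows from (3).

Let $\gamma\in B$, and let $n\in M$ be a unit vector. The point $P\gamma-\rho n$ is on the sphere for some $\rho\ge1$. Choose a net point $z$ within $\eta$ of it. Then $P\gamma-z=\alpha n+w$ with $\alpha\ge0$, $w\perp n$ and $\|w\|\le\eta$. The number $D=\|P\gamma-z\|$ lies in $[1,3]$, and

$$D-\alpha=\|w\|^2/(D+\alpha)\le\delta/2.$$

Choose $r\in[D,D+\delta/2]$. Then $\gamma\in C(z,r)$, and every $\gamma'\in C(z,r)$ satisfies $n\cdot(\gamma'-\gamma)\le r-\alpha\le\delta$. ∎

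## 3. CONVERGENCE

We begin with the usual subgradient estimate.

**LEMMA 3.** *If the splitting is induced by a cover that is $\delta$-accurate in all directions, then for $\bar x\in S$ and $j\le N$,*

$$\bar\sigma-\max_{j\le k\le N}\theta(u^{k+1})\le\frac{\|x^j-\bar x\|^2+\delta^2\sum_{k=j}^Nt_k^2}{2\sum_{k=j}^Nt_k}.\tag{4}$$

*For any splitting, (4) holds with $\delta=2$.*

*Proof.* Substitute $\sigma_{k+1}\le\theta(u^{k+1})+\delta\|\Delta_k\|$ in (1), use $2t_k\delta\|\Delta_k\|-\|\Delta_k\|^2\le\delta^2t_k^2$, and sum. ∎

To reach the exponent $2/q$, we require accuracy only on finitely many hyperplanes, which is cheaper by Lemma 2. The next lemma rests on an alternative. Either a step points roughly toward the target, or the segment from the new iterate to the target soon crosses a hyperplane on which the cuts are accurate.

Fix a $1/4$-net $Z$ of the unit sphere with at most $9^q$ points. For $\alpha\le\theta^*$, let $S(\alpha)=\{x\in S;\ \sigma\ge\alpha\}$.

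**LEMMA 4.** *Suppose that the splitting is induced by a cover that is $\delta$-accurate in every direction orthogonal to some $z\in Z$. Let $t=t_k$, $\alpha\le\theta^*$ and $0\le\beta\le t$. If $\mathrm{dist}[x^{k+1},S(\alpha-\beta)]>234t$, then*

$$\mathrm{dist}[x^{k+1},S(\alpha)]^2\le\mathrm{dist}[x^k,S(\alpha)]^2-t\beta+100\delta^2t^2.$$

*Proof.* Let $\bar x$ be the point of $S(\alpha)$ nearest to $x^k$. Put

$$\Delta=\Delta_k,\qquad h=\|u^{k+1}-u^k\|,\qquad s=\sigma_{k+1}-\bar\sigma,$$

$$D=\|x^k-\bar x\|^2-\|x^{k+1}-\bar x\|^2.$$

It suffices to show that $D\ge t\beta-100\delta^2t^2$. By (1), $D\ge\|\Delta\|^2-2ts$. We may therefore assume that $s>-\beta/2$, which implies $\sigma_{k+1}>\alpha-\beta$.

Suppose first that $\|\Delta\|\ge9t$. Let $\sigma'=\min\{\sigma_{k+1},\theta(u^{k+1})\}$, so that $\sigma_{k+1}-\sigma'\le2h$ by (2). If $\sigma'\le\bar\sigma$, then $s\le2h$. Otherwise $(u^{k+1},\sigma')\in S(\alpha)$, whence $\|x^k-\bar x\|\le3\|\Delta\|$. In both cases $s\le4\|\Delta\|$, and so

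$$D\ge\|\Delta\|(\|\Delta\|-8t)\ge t\beta.$$

Now let $\|\Delta\|<9t$. We claim that

$$\theta(u)<\alpha-\beta\quad\text{whenever }u\in U\text{ and }\|u-u^{k+1}\|\le72t.\tag{5}$$

If not, the point $(u,\min\{\sigma_{k+1},\theta(u)\})$ lies in $S(\alpha-\beta)$. By (2) and the Lipschitz property, its distance from $x^{k+1}$ is at most $72t+2h+144t\le234t$, contrary to hypothesis.

Since $\theta(\bar u)\ge\alpha$, (5) gives $\rho:=\|\bar u-u^{k+1}\|>72t$. Also, (2) and (5) give $-\beta/2<s<2h-\beta$. Hence $0\le\beta<4h$ and $|s|\le2h$. Define the unit vectors

$$n=(u^{k+1}-u^k)/h,\qquad n'=(\bar u-u^{k+1})/\rho.$$

*Case (i): $n\cdot n'\ge1/2$.* Here

$$D=\|\Delta\|^2+2\Delta\cdot(\bar x-x^{k+1})\ge h\rho-2\|\Delta\||s|\ge36th\ge t\beta.$$

*Case (ii): $n\cdot n'<1/2$.* The unit vector $z_0=(n-n')/\|n-n'\|$ satisfies $z_0\cdot n=-z_0\cdot n'>1/2$. Some $z\in Z$ therefore has $z\cdot n>1/4$ and $z\cdot n'<-1/4$. Thus $z\cdot(n+\xi n')=0$ for some $\xi\in(0,4)$.

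Put $\hat u=u^{k+1}+\xi hn'$ and $\lambda=\xi h/\rho\le1/2$. Then $\hat u-u^k$ is orthogonal to $z$ and has norm at most $5h$, while $\|\hat u-u^{k+1}\|\le36t$. The point

$$(1-\lambda)x^{k+1}+\lambda\bar x=(\hat u,\ \bar\sigma+(1-\lambda)s)$$

belongs to $T_k$. By Lemma 1 and (5),

$$\bar\sigma+(1-\lambda)s\le\theta(\hat u)+5\delta h\le\bar\sigma-\beta+5\delta h.$$

Consequently $s\le-\beta+10\delta h$, and

$$D\ge h^2-20t\delta h+2t\beta\ge2t\beta-100\delta^2t^2.\qquad∎$$

**THEOREM 1.** *There is an absolute constant $K$ with the following property. For $q\ge2$ and $m\ge1$, each bound below holds, for every system, with a splitting induced by a suitable cover of $B$ by at most $m$ compact convex sets.*

*(a) $E_N\le Km^{-1/q}N^{-1/2}$ for all $N$, with a nonoverlapping cover and $t_k=m^{1/q}/\sqrt k$.*

*(b) $E_N\le Km^{-2/(q+1)}N^{-1/2}$ for all $N$, with $t_k=m^{2/(q+1)}/\sqrt k$ or with the constant step $m^{2/(q+1)}/\sqrt N$.*

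*(c) $E_N\le Km^{-2/q}N^{-1/2}$ for all $N\ge m^{6/q}$, with nonincreasing steps that depend only on $q$, $m$ and $N$.*

*The covers depend only on $q$ and $m$.*

*Proof.* The one-set cover $\{B\}$ is 2-accurate in all directions.

For (a), let $\mu=m^{-1/q}$. If $3\mu\le1$, use the Voronoi cells in $B$ of a $3\mu$-net with at most $m$ points. Otherwise use $\{B\}$. For (b), let $\mu=m^{-2/(q+1)}$. If $4900\mu\le1$, use Lemma 2 with $M=R^q$ and $\delta=4900\mu$. Otherwise use $\{B\}$.

In all these cases the cover is $9800\mu$-accurate in every direction. For $j=\lceil N/2\rceil$, the stated steps satisfy $\sum_{k=j}^Nt_k\ge\sqrt N/(2\mu)$ and $\sum_{k=j}^Nt_k^2\le2/\mu^2$. Both claims follow from (4) with $\bar x$ optimal.

For (c), put $\delta=630^2m^{-2/q}$. If $\delta>1/50$, the cover $\{B\}$ and the step $1/\sqrt N$ suffice, by (4). So let $\delta\le1/50$. Apply Lemma 2 to each hyperplane $z^\perp$, $z\in Z$, and take all the resulting sets. There are at most $630^q\delta^{-q/2}=m$ of them.

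Let $J=\lceil\log_2(1/\delta)\rceil$ and $R_j=3/2^j$. For $j=0,\dots,J-1$, phase $j$ consists of $N_j$ iterations with step $\tau_j$, where

$$N_j=\lfloor N/2^{j+2}\rfloor,\qquad\tau_j=\frac{R_j}{30\delta\sqrt{N_j}}.$$

The remaining iterations, at least $N/2$ in number, use $\tau_J=R_J/\sqrt N$. Since $N\ge m^{6/q}\ge5000\delta^{-3}$, we have

$$N_j\ge N/2^{j+3}\ge N\delta/8\ge625/\delta^2.$$

The steps are nonincreasing, because $N_{j+1}\ge N_j/4$ and $30\delta\le1$. For $j<J$, the numbers $\beta_j=1800\delta^2\tau_j$ satisfy

$$\beta_j\le\tau_j,\qquad N_j\tau_j\beta_j=2R_j^2,\qquad100\delta^2\tau_j^2N_j=R_j^2/9,\qquad234\tau_j\le R_j/3.$$

Set $\alpha_0=\theta^*$ and $\alpha_{j+1}=\alpha_j-\beta_j$. We show by induction that phase $j$ starts within $R_j$ of $S(\alpha_j)$. This is clear for $j=0$.

Some iterate produced in phase $j<J$ is within $234\tau_j$ of $S(\alpha_{j+1})$. Otherwise Lemma 4 would bound a squared distance by $R_j^2-2R_j^2+R_j^2/9<0$. After the last such iterate in the phase, Lemma 4 applies with $\alpha=\alpha_{j+1}$ and $\beta=0$. Hence the phase ends at squared distance at most $2R_j^2/9\le R_{j+1}^2$ from $S(\alpha_{j+1})$, which completes the induction.

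Finally, apply (4), with 2 in place of $\delta$, to the remaining iterations and to the point of $S(\alpha_J)$ nearest to their starting point. Since $R_J\le3\delta$,

$$G_N\le\sum_{j<J}\beta_j+\frac{3R_J}{\sqrt N}\le\frac{\delta}{\sqrt N}\Big(180\sqrt8\sum_{j\ge0}2^{-j/2}+9\Big)\le\frac{1750\,\delta}{\sqrt N}.\qquad∎$$

## 4. LOWER BOUNDS

From now on we consider the ball system. The hard instances start from the classical zigzag of Polyak's [1969] step across a narrow ridge. The difficulty is that one good cut from the far side of the ridge would end the zigzag, and any of the $m$ pieces might supply it. We first find a position for the ridge that allows us to prevent this.

For a subspace $M$, let $P$ and $Q$ be the orthogonal projections onto $M$ and $M^\perp$.

**LEMMA 5.** *Let $d\in\{1,2\}$ and $\eta=m^{-1/(q+2-d)}/400$. Given at most $m$ nonempty compact convex sets $Y_i\subset B$, there are a point $b$ with $\|b\|\le1/2$ and a $d$-dimensional subspace $M$ such that no $Y_i$ has a point $y$, with a unit outer normal $n$ at $y$, satisfying*

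$$\|P(y-b)\|\le\eta^2,\qquad\|Q(y-b)\|\le\eta,\qquad\|Qn\|\le\eta.\tag{6}$$

*Proof.* Choose $b$ uniformly in $B/2$, and choose $M$ independently from the rotation invariant distribution.

Fix $i$. For $\|z\|=2$, let $y(z)$ be the point of $Y_i$ nearest to $z$, and let $n(z)$ be the unit vector along $z-y(z)$. Every point of $Y_i$ with a unit outer normal arises in this way. The maps $y(z)$ and $z-y(z)$ are nonexpansive. So is $n(z)$, because $\|z-y(z)\|\ge1$.

By (3), there is thus a list of at most $10^q\eta^{1-q}$ such pairs $(y',n')$, with the property that every pair $(y,n)$ has a listed pair with $\|y-y'\|\le\eta$ and $\|n-n'\|\le\eta$. As $n$ and $n'$ are outer normals,

$$0\le n'\cdot(y'-y)\le(n'-n)\cdot(y'-y)\le\eta^2.$$

If $(y,n)$ satisfies (6), then $\|Qn'\|\le2\eta$, and hence $|n'\cdot(y-b)|\le3\eta^2$. It follows that

$$|n'\cdot(b-y')|\le4\eta^2,\qquad\|b-y'\|\le3\eta,\qquad\|Qn'\|\le2\eta.\tag{7}$$

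Let $\Omega_p$ be the volume of the unit ball in $R^p$. A product of two unit balls lies in a ball of radius $\sqrt2$, so $\Omega_p\Omega_{q-p}\le2^{q/2}\Omega_q$. The first two conditions in (7) involve only $b$, and hold with probability at most

$$\frac{8\eta^2(3\eta)^{q-1}\Omega_{q-1}}{2^{-q}\Omega_q}\le10^q\eta^{q+1}.$$

The third involves only $M$. To estimate its probability, we may instead fix $M$ and take $n'$ uniform on the unit sphere. The segments from the origin to the admissible $n'$ lie in the product of the unit ball of $M$ and the ball of radius $2\eta$ in $M^\perp$. The probability is therefore at most $2^{q/2}(2\eta)^{q-d}\le3^q\eta^{q-d}$.

Summing over all lists, we find that (6) occurs with probability at most $300^qm\eta^{q+2-d}<1$. ∎

Given such $b$ and $M$, let $W\subset M\cap(B/2)$ be a polytope containing 0. We use instances with $U=B$, $\sigma_-=-2$, $0\le\sigma_+\le1/10$ and the convex objective

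$$f_0(y)=L\,\mathrm{dist}[P(y-b),W]+\kappa\|Q(y-b)\|,\qquad L\ge2,\quad\kappa>0.\tag{8}$$

Put $\psi(u)=\min_{w\in W}w\cdot u$. On $B$ we have $-3/2\le\theta\le\psi\le0$, and $\theta^*=\theta(0)=0$. Thus these instances meet the assumptions of Section 1, and they satisfy Slater's condition. For $u\in M\cap B$,

$$\ell_y(u)\ge\psi(u)+\mathrm{dist}[P(y-b),W]+\kappa\|Q(y-b)\|.\tag{9}$$

The next lemma gives conditions under which all cuts but one have no effect.

**LEMMA 6.** *Suppose that $\|w\|\le\eta^2/2$ on $W$, and that $\kappa=\zeta\eta$ with $0<\zeta\le1/2$. Suppose that $u^k\in M$ and that some $w^*\in W$ satisfies*

$$(w-w^*)\cdot u^k\ge\zeta\|w-w^*\|,\qquad\forall w\in W.\tag{10}$$

*Let $x'=(u',\sigma')$ be the point nearest to $x^k+t_kc$ in the wedge $\{\sigma\le\sigma_+,\ \sigma\le w^*\cdot u\}$. If $x'\in X$, $u'\in M$ and $\sigma'\le\psi(u')+\zeta\eta^2$, then $x^{k+1}=x'$ for every choice in Step 1.*

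*Proof.* Consider the convex function $\varphi(y)=\ell_y(u^k)$ on all of $R^q$. Write $y=b+w+p$ with $w\in M$ and $p\in M^\perp$, and let $\tilde w$ be the point of $W$ nearest to $w$. By (10),

$$\varphi(y)-w^*\cdot u^k-\kappa\|p\|\ge\|w-\tilde w\|+\zeta\|\tilde w-w^*\|\ge\zeta\|w-w^*\|.\tag{11}$$

So $b+w^*$ is the unique minimizer of $\varphi$, and a piece containing it yields the cut $\sigma\le w^*\cdot u$. Hence $T_k$ lies in the wedge. It remains to show that $\sigma'\le\ell_y(u')$ for each $y=y_i^k=b+w+p$.

If $w=w^*$, then $\ell_y(u')\ge w^*\cdot u'\ge\sigma'$. If $\|p\|\ge\eta$ or $\mathrm{dist}[w,W]\ge\zeta\eta^2$, then (9) gives $\ell_y(u')\ge\psi(u')+\zeta\eta^2\ge\sigma'$.

In the remaining case, $w\ne w^*$, $\|p\|<\eta$ and $\|w\|\le\eta^2$. Since $y$ minimizes the finite convex function $\varphi$ over the convex set $Y_i$, there is a $g\in\partial\varphi(y)$ such that $-g$ is normal to $Y_i$ at $y$ (Rockafellar [1970], Theorem 27.4). By the subgradient inequality and (11),

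$$g\cdot(w-w^*)\ge\varphi(y)-\varphi(b+w^*+p)\ge\zeta\|w-w^*\|,$$

so $\|g\|\ge\zeta$. On the other hand, $\varphi$ is $\kappa$-Lipschitz along $M^\perp$, so $\|Qg\|\le\zeta\eta$. Then $y$ and $n=-g/\|g\|$ satisfy (6), which is impossible. ∎

Small steps make little progress, whichever cuts are found.

**LEMMA 7.** *In (8), let $\sigma_+=0$ and $L=2/\varepsilon$ with $0<\varepsilon\le1$. Let $e\in M$ be a unit vector such that $e\cdot w\ge-\varepsilon$ on $W$. If $\|x^j\|<1$, then for $l\ge j$,*

$$e\cdot u^l\ge e\cdot u^j-2\varepsilon\Big(1+\sum_{k=j}^{l-1}t_k\Big).$$

*Proof.* By (1) with $\bar x=0$, the norms $\|x^k\|$ do not increase. Thus the constraints $u\in B$ and $\sigma\ge-2$ stay inactive. The Kuhn-Tucker conditions give multipliers $\mu_i^k\ge0$ with

$$u^{k+1}=u^k+\sum_i\mu_i^k(y_i^k-b),\qquad\sum_i\mu_i^k\le t_k+\sigma_k-\sigma_{k+1}.$$

If $\mu_i^k>0$, then $\ell_{y_i^k}(u^{k+1})=\sigma_{k+1}\le0$, so $f_0(y_i^k)\le3/2$. Hence $P(y_i^k-b)$ is within $\varepsilon$ of $W$, and $e\cdot(y_i^k-b)\ge-2\varepsilon$. Sum over $k$ and use $\sigma_j-\sigma_l\le1$. ∎

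We can now prove the main result.

**THEOREM 2.** *There is an absolute constant $K'>0$ such that the following hold for $q\ge2$ and every splitting of the ball system into $m$ convex pieces.*

*(a) For every $N$ there is one instance, with convex $f_0$ and $\sigma_+=\theta^*$, on which*

$$G_N\ge K'm^{-2/q}N^{-1/2}$$

*for all nonincreasing steps and all choices in Step 1.*

*(b) Every constant step gives $E_N\ge K'm^{-2/(q+1)}N^{-1/2}$ for all $N$. Every infinite nonincreasing sequence of steps gives*

$$\limsup_{N\to\infty}\sqrt N\,E_N\ge K'm^{-2/(q+1)}.$$

*Proof.* (a) Use Lemma 5 with $d=2$. Let $e_1,e_2$ be an orthonormal basis of $M$, and write $u_j=e_j\cdot u$. Put $a=\eta^2/4$ and

$$\omega=\frac1{3\sqrt N},\qquad W=\mathrm{co}\{0,\ a(e_1-\omega e_2),\ -a(e_1+\omega e_2)\}.\tag{12}$$

Then $\psi(u)=-a\max\{|u_1|+\omega u_2,\,0\}$. Take $\zeta=\omega/4$, $\kappa=\zeta\eta$, $\varepsilon=a\omega$, $L=2/\varepsilon$ and $\sigma_+=0$. Start at $u^1=(\omega e_1+e_2)/2$, $\sigma_1=0$.

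We claim that, for $k\le N+1$ and as long as all earlier steps are at least $\omega/a$,

$$u^k\in M,\qquad\sigma_k=0,\qquad|u_1^k|=\omega u_2^k,\qquad\tfrac12-(k-1)\omega^2\le u_2^k\le\tfrac12.\tag{13}$$

Assume (13) and $t_k\ge\omega/a$. Since $N\omega^2=1/9$, we have $|u_1^k|\ge\zeta$. We treat $u_1^k>0$; the other case follows on replacing $e_1$ by $-e_1$.

Let $w^*=-a(e_1+\omega e_2)$. Both other vertices $w$ of $W$ satisfy $(w-w^*)\cdot u^k=2au_1^k$ and $\|w-w^*\|\le2a$. So (10) holds at the vertices, and by convexity on all of $W$. Define

$$\mu=\frac{2\omega u_2^k}{a(1+\omega^2)}\le t_k,\qquad u'=u^k+\mu w^*.$$

Then $w^*\cdot u'=0$, and $(u',0)$ is the projection onto the wedge of Lemma 6, with multipliers $t_k-\mu$ and $\mu$. Moreover, $u_1'=-\omega u_2'$ and $u_2^k-\omega^2\le u_2'\le u_2^k$. Finally,

$$\psi(u')+\zeta\eta^2=a\omega(1-2u_2')\ge0.$$

Lemma 6 gives $x^{k+1}=(u',0)$, and the claim follows.

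Once a step is below $\omega/a$, so are all later ones. We apply Lemma 7 with $e=e_2$ from that iteration on. Altogether, for every $k\le N+1$,

$$u_2^k\ge\tfrac12-2N\omega^2-2a\omega\ge\tfrac14.$$

Therefore $\theta(u^k)\le\psi(u^k)\le-a/(12\sqrt N)$. Since $a=m^{-2/q}/800^2$, this proves (a).

(b) Use Lemma 5 with $d=1$. Let the unit vector $e$ span $M$, and put $a=\eta^2/4=m^{-2/(q+1)}/800^2$. Given $t_1\ge\dots\ge t_N$, with sum $H_N$, we consider two instances.

In the first, $W=[-ae,ae]$, $\zeta=\min\{1,at_N\}/2$, $\kappa=\zeta\eta$, $L=2$, $\sigma_+=a\zeta$ and $x^1=(\zeta e,a\zeta)$. At $x^k=(\pm\zeta e,a\zeta)$, condition (10) holds with $w^*=\mp ae$. The projection onto the wedge is $(\mp\zeta e,a\zeta)$, with multipliers $t_k-2\zeta/a\ge0$ and $2\zeta/a$. As $\psi(\mp\zeta e)+\zeta\eta^2=3a\zeta$, Lemma 6 applies. The iterates alternate between these two points, so $G_N\ge a\zeta$.

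In the second, $\varepsilon=1/(8+8H_N)$, $W=[0,-\varepsilon e]$, $L=2/\varepsilon$, $\kappa=1$, $\sigma_+=0$ and $x^1=(e/2,0)$. Lemma 7 gives $e\cdot u^k\ge1/4$ for $k\le N+1$, so $G_N\ge\varepsilon/4$. Together,

$$E_N\ge\max\Big\{\frac{\min\{a,a^2t_N\}}2,\ \frac1{32(1+H_N)}\Big\}.\tag{14}$$

For a constant step, use the first term if the step is at least $1/(a\sqrt N)$, and the second otherwise. This gives $E_N\ge a/(64\sqrt N)$.

For an infinite sequence, suppose that $E_N\le\lambda/\sqrt N$ for all large $N$. The first term forces $t_N\le2\lambda/(a^2\sqrt N)$ for large $N$. Hence $H_N\le4\lambda\sqrt N/a^2+O(1)$. The second term then forces $\lambda^2\ge a^2/128$, so $\lambda\ge a/12$. ∎

*Remark.* The instance in (a) does not depend on the steps, so the bound covers adaptive rules that never increase the step. It also covers averaging, because every convex combination of the iterates has $u_2\ge1/4$. The choice $\sigma_+=\theta^*$ is the one made in the epigraph reformulation of Fukushima [1983, Section 1].

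The last theorem allows arbitrary positive steps.

**THEOREM 3.** *Let $q\ge2$, and consider a splitting of the ball system into $m$ convex pieces.*

*(a) If the splitting is nonoverlapping, there is an $N_0$, depending only on it, such that $E_N\ge m^{-1/q}/(36\sqrt N)$ for all $N\ge N_0$ and all steps.*

*(b) In any case, $E_N\ge10^{-7}/(m\sqrt N)$ for all $N$ and all steps.*

*Proof.* Let $W$ be a triangle of the form (12), for some $a>0$ and orthonormal $e_1,e_2$. Suppose that $b+W\subset B$ and that each piece either contains $b+W$ or is disjoint from it. We first show that $E_N\ge a/(12\sqrt N)$ for all steps.

Take $X=B\times[-2,0]$, the starting point used for Theorem 2(a), and $f_0(y)=L\,\mathrm{dist}[y,b+W]$. Choose $L\ge2$ so large that $f_0\ge2$ on the pieces disjoint from $b+W$. Their cuts are then redundant on $X$, and $\theta=\psi$ on $B$. As in Lemma 7, the constraints $u\in B$ and $\sigma\ge-2$ stay inactive.

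Suppose that $|u_1^k|\le\omega u_2^k$ and $0<u_2^k\le1/2$, say with $u_1^k\ge0$. In every piece containing $b+W$ we may choose the minimizer $b-a(e_1+\omega e_2)$. Then

$$u^{k+1}=u^k-\nu(e_1+\omega e_2)\quad\text{for some }\nu\ge0.$$

If $\nu>0$, the cut is active, so $u_1^{k+1}+\omega u_2^{k+1}=-\sigma_{k+1}/a\ge0$. This implies $\nu\le u_1^k+\omega u_2^k\le\omega$. Also, $u_1-\omega u_2$ does not increase. Thus the inequality $|u_1|\le\omega u_2$ persists, and $u_2$ falls by at most $\omega^2$ per iteration. Hence $u_2^k\ge1/4$ for $k\le N+1$, which gives the asserted bound.

For (a), some piece has volume at least $\Omega_q/m$, and therefore diameter at least $m^{-1/q}$. Its interior contains a segment $[b-ae_1,b+ae_1]$ with $a=m^{-1/q}/3$. For large $N$, the interior contains $b+W$ as well, so no other piece meets this triangle.

For (b), intersect the pieces with a plane through the origin, and apply Lemma 5 in that plane with $q=d=2$. We obtain a disc about $b$, of radius $\eta^2=1/(400^2m)$, that contains no boundary point of any section. Each piece therefore contains the disc or is disjoint from it. Take $a=\eta^2/2$. ∎

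## 5. CONCLUSION

For convex splittings fixed in advance and nonincreasing steps, Theorems 1(c) and 2(a) show that the number of iterations needed to guarantee a sufficiently small error $\varepsilon$ is of order $m^{-4/q}\varepsilon^{-2}$. Overlap thus squares the speedup $m^{2/q}$ available from a partition. Nevertheless, a large constant speedup requires a number of pieces exponential in $q$. For $q\ge4$, the order of the total number $mN$ of subproblem solutions cannot be reduced at all, so the gain is mainly of interest when the pieces are treated in parallel.

Two questions remain open. (i) If the pieces overlap and the steps may increase, the best factor in front of $N^{-1/2}$ lies, for large $N$, between $1/m$ and $m^{-2/q}$. These agree only for $q=2$. (ii) Our hard instances use a tight or nearly tight bound $\sigma_+$. We have not proved the lower bounds for the subclass in which that bound is never active.

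## REFERENCES

BIEL, M., AND M. JOHANSSON. 2019. Dynamic Cut Aggregation in L-Shaped Algorithms. arXiv:1910.13752.

BIRGE, J. R., AND F. V. LOUVEAUX. 1988. A Multicut Algorithm for Two-Stage Stochastic Linear Programs. *Eur. J. Opnl. Res.* **34,** 384–392.

BRONSHTEIN, E. M., AND L. D. IVANOV. 1975. The Approximation of Convex Sets by Polyhedra. *Siberian Math. J.* **16,** 852–853.

DUDLEY, R. M. 1974. Metric Entropy of Some Classes of Sets with Differentiable Boundaries. *J. Approx. Theory* **10,** 227–236.

FUKUSHIMA, M. 1983. An Outer Approximation Algorithm for Solving General Convex Programs. *Opns. Res.* **31,** 101–113.

HUTCHINSON, S., AND M. ALIZADEH. 2025. Constrained Online Convex Optimization with Polyak Feasibility Steps. arXiv:2502.13112.

KELLEY, J. E., JR. 1960. The Cutting-Plane Method for Solving Convex Programs. *J. Soc. Indust. Appl. Math.* **8,** 703–712.

KLEIN, P., AND N. E. YOUNG. 2015. On the Number of Iterations for Dantzig-Wolfe Optimization and Packing-Covering Approximation Algorithms. *SIAM J. Comput.* **44,** 1154–1172.

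NEMIROVSKI, A. S., AND D. B. YUDIN. 1983. *Problem Complexity and Method Efficiency in Optimization.* John Wiley & Sons, New York.

NESTEROV, YU. 2015. Universal Gradient Methods for Convex Optimization Problems. *Math. Program.* **152,** 381–404.

POLYAK, B. T. 1969. Minimization of Unsmooth Functionals. *USSR Comput. Math. Math. Phys.* **9**(3), 14–29.

ROCKAFELLAR, R. T. 1970. *Convex Analysis.* Princeton University Press, Princeton, N.J.

SINGH, N. K., AND I. NECOARA. 2024. Stochastic Halfspace Approximation Method for Convex Optimization with Nonsmooth Functional Constraints. arXiv:2412.02338.
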